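\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The PageRank Axioms on Graphs with Integer Node Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
W\k{a}s and Skibski characterized PageRank by six axioms on directed multigraphs whose nodes carry arbitrary non-negative real weights.
We ask what the same axioms determine when the weights are non-negative integers, or non-negative elements of a subfield $K$ of the reals, while centralities remain real.
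We show that they characterize PageRank only for $K=\R$, and we classify their solutions for every $K$.
Each solution is a damped sum of random walk probabilities plus a term that depends on the limit behavior of the walk.
Either this term vanishes and the damping coefficients satisfy a linear recurrence over $K$ with linearly independent initial values, or two nodes tie only when they have equal PageRank for every decay factor.
For integer weights, the solutions include the heat kernel at all but countably many temperatures, and they approximate every normalized damped sum with positive coefficients within any factor $1+\varepsilon$.
One additional monotonicity axiom restores the characterization on all these domains.
\end{abstract}

\section{Introduction}\label{section:introduction}

An axiomatic characterization helps in choosing a centrality measure: if the axioms are acceptable in an application, then only one measure remains.
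For PageRank \citep{Page:etal:1999}, such a result was proved by \citet{Was:Skibski:2020}.
They showed that, up to the choice of the decay factor, PageRank is determined by \emph{Node Deletion}, \emph{Edge Deletion}, \emph{Edge Multiplication}, \emph{Edge Swap}, \emph{Node Redirect} and \emph{Baseline}.

In their model, edge multiplicities are integers, but node weights are arbitrary non-negative reals.
In many applications, node weights are integers as well.
They are all equal to one, or they mark a set of bookmarked pages, or they count visits.
The operations in the axioms only ever add weights, so the axioms make sense verbatim on graphs with integer weights.
The uniqueness proof, however, leaves this class, because it repeatedly creates a node whose \emph{weight} is the \emph{centrality} of another node.
This raises the question that we study: which measures satisfy the six axioms on graphs with integer weights?

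PageRank is not the only one. With $b$ denoting the weights, consider
\begin{equation}\label{eq:first}
F_v(G,b)=b(v)+\sqrt2\sum_{(u,v)\in E}\frac{b(u)}{\deg^+_u(G)}.
\end{equation}
With $1$ in place of $\sqrt 2$, this is the example that W\k{a}s and Skibski give of a measure violating only Edge Swap.
That axiom allows edges to be exchanged between nodes with equal centralities and out-degrees.
On integer weights, a tie in~\eqref{eq:first} forces the two nodes to have equal weights, so the exchange changes nothing and all six axioms hold.
Yet the measure ignores everything beyond direct predecessors.
For unit weights it ranks nodes as the beta measure does \citep{Brink:Gilles:2000}.

Our main result is a classification of all solutions, for integer weights and for weights in any subfield $K$ of $\R$ (Theorem~\ref{theorem:main}).
We assume neither continuity nor linearity.
Every solution assigns a coefficient $c_t$ to walks of length $t$, and may add a term at nodes in which the random walk gets trapped.
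The solutions are of two kinds.
In \emph{algebraic} ones, the extra term vanishes and $(c_t)$ satisfies a linear recurrence over $K$ whose initial values are linearly independent over $K$.
In \emph{separating} ones, two nodes tie only if their PageRank is equal for every decay factor.
For $K=\R$ only recurrences of order one remain, and we recover the original theorem.

The classification has three consequences.
First, the characterization fails over every proper subfield of $\R$, and the extent of the failure can be measured exactly.
The axioms, together with the values on paths with at most $n$ edges, identify PageRank with decay factor $a\in(0,1)$ if and only if $a$ has degree at most $n$ over $K$ (Theorem~\ref{theorem:degree}).
Second, on integer weights the axioms hardly constrain how importance decays with distance.
Every positive summable sequence of coefficients with $c_0=1$ is within a factor $1+\varepsilon$ of a solution (Theorem~\ref{theorem:dense}).
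Third, uniqueness returns if we also require that a node does not lose when a swap gives it a link from a more central node (Theorem~\ref{theorem:repair}).

Sections~\ref{section:related} and~\ref{section:preliminaries} cover earlier work and notation.
Section~\ref{section:axioms} states the axioms and the main theorem, and Section~\ref{section:proof} proves that every solution has the stated form.
Section~\ref{section:comparison} tests specific measures, and Section~\ref{section:discussion} discusses the additional axiom.
Appendix~\ref{section:appendix} proves the converse direction of the main theorem.

\section{Related work}\label{section:related}

\subsection{PageRank and its generalizations}

\citet{Boldi:etal:2005} studied PageRank as a rational function of the decay factor, and this function is our main tool.
\citet{Baeza-Yates:etal:2006} replaced the geometric coefficients of PageRank by a general damping function.
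The resulting \emph{functional rankings} include TotalRank \citep{Boldi:2005} and the heat kernel \citep{Chung:2007}.
In those papers the formula is a definition, whereas we derive it from axioms.
\citet{Boldi:etal:2006} used graph fibrations to explain ties in PageRank, and the covers we use are a special case of that idea.

Two other ingredients of our proof are classical.
Splitting and merging of nodes, including the passage to the line graph, are standard in symbolic dynamics \citep{Lind:Marcus:1995}.
The encoding of a signed matrix in a positive stochastic one in Lemma~\ref{lemma:limits} follows an idea of \citet{Turakainen:1969}.

\subsection{Axiomatic characterizations}

Versions of PageRank without decay were characterized by \citet{Palacios-Huerta:Volij:2004} and \citet{Altman:Tennenholtz:2005}.
PageRank with decay was treated by \citet{Was:Skibski:2018}, by \citet{Was:etal:2019}, who already used Edge Swap, and by \citet{Was:Skibski:2020}, the work closest to ours.
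Related axioms were later used for four feedback centralities \citep{Was:Skibski:2021}, for Edge PageRank \citep{Kucharczuk:etal:2022} and for medial centralities \citep{Kosny:Skibski:2023}.
The uniqueness proofs for PageRank in the first two of these papers also turn centralities into node weights.

\citet{Grossi:etal:2026} characterized Random Walk Decay centrality without node weights, on graphs with out-degrees at most one.
One of their axioms postulates a constant of proportionality between a node and its delegate.
\citet{Bloch:etal:2016} characterized discounted sums of a node statistic that is given in advance.
We know of no earlier study of how the solutions of the PageRank axioms depend on the set of admissible weights.
A similar dependence on the richness of the domain is known for Cox's axioms for probability \citep{Halpern:1999}.

\section{Preliminaries}\label{section:preliminaries}

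Throughout, $K$ is a subfield of $\R$.
A \emph{$K$-graph} $(G,b)$ consists of a finite directed multigraph $G=(V,E)$, with loops allowed, and weights $b:V\to K_{\ge0}$.
In a \emph{$\Z$-graph} the weights are non-negative integers.
A \emph{centrality measure} on either class assigns a real number $F_v(G,b)\ge0$ to every node of every graph in the class.
Two nodes are \emph{tied} if their centralities are equal.

We write $\deg^+_u(G)$ for the out-degree of $u$, and $S_u(G)$ for the set of nodes reachable from $u$ by a walk with at least one edge.
A \emph{source} has no incoming edges, a \emph{sink} has no outgoing edges, and an \emph{isolated} node has neither.
Two distinct nodes are \emph{out-twins} if their outgoing edges have the same multiset of ends.
In the \emph{transition matrix} $P$, the entry $P_{uv}$ is the fraction of the outgoing edges of $u$ that end in $v$, and the row of a sink is zero.
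Every square rational matrix whose rows are probability vectors or zero arises in this way.
Vectors indexed by nodes are row vectors.

\paragraph{Profiles.}
We identify a sequence $f=(f[t])_{t\ge0}$ with the power series $\sum_t f[t]z^t$.
The \emph{profile} of a node $v$ is the bounded sequence $x_v[t]=(bP^t)_v$.
The vector of profiles is the unique solution in power series of
\begin{equation}\label{eq:profile}
x=b+z\,xP.
\end{equation}
Thus $x_v$ is a rational function with coefficients in $K$.
\emph{PageRank} with decay factor $a\in[0,1)$ is its value at $a$, that is, $PR^a_v(G,b)=x_v(a)$.

Every polynomial with coefficients in $K_{\ge0}$ is the profile of the last node of a directed path: put weight $f[t]$ on the node at distance $t$ from the end.
In the same way, every periodic sequence with values in $K_{\ge0}$ is the profile of a node of a directed cycle.

\paragraph{Traps.}
A \emph{trap} is a strongly connected component that contains an edge and that no edge leaves.
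We use the following facts about finite Markov chains \citep{Kemeny:Snell:1960}.
A trap has a unique stationary distribution $\pi$, which is positive and rational.
It is partitioned into \emph{cyclic classes}, and two trap nodes with a common direct successor lie in the same cyclic class.
For some $m\ge1$, the powers $P^{mj}$ converge to a matrix $\Pi$ with $P\Pi=\Pi P$ and $P^m\Pi=\Pi^2=\Pi$.
This matrix is rational, since it is the projection onto the kernel of $I-P^m$ along its image. Moreover:
\begin{itemize}
\item[(M1)] if $v$ is in no trap, then column $v$ of $\Pi$ is zero, and otherwise $\Pi_{vv}>0$;
\item[(M2)] if $u,w$ lie in the same cyclic class, then $\Pi_{su}/\pi_u=\Pi_{sw}/\pi_w$ for every node $s$.
\end{itemize}
The \emph{periodic limit} $\overline f$ of a sequence $f$ is the periodic sequence with $f[t]-\overline f[t]\to0$.
It is unique if it exists.
Every profile has one, namely $\overline{x}_v[t]=(bP^t\Pi)_v\in K_{\ge0}$.

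\paragraph{Three operations.}
We will modify graphs in the following ways.
In each case, the stated effect on profiles follows by substitution into~\eqref{eq:profile}.
\begin{itemize}
\item \emph{Merging} replaces nodes that have equal rows of $P$ by a single node, adding up their weights and their columns.
Their profiles add up, and other profiles do not change. Rows that were equal stay equal.
\item \emph{Mixing} a set $U$ of non-sinks replaces their rows by any rational probability vectors with the same sum.
If all nodes of $U$ have the same profile, then no profile changes.
\item A \emph{$k$-fold cover} of $(G,b)$ is a graph on $V\times\{1,\dots,k\}$ in which $(v,j)$ has weight $b(v)$, and whose transition matrix $\tilde P$ satisfies $\sum_{i}\tilde P_{(u,i),(v,j)}=P_{uv}$ for all $u,v,j$.
The node $(v,j)$ has profile $x_v$.
\end{itemize}

\section{Axioms and their solutions}\label{section:axioms}

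The following are the axioms of \citet{Was:Skibski:2020}.
We require them only for graphs in the class under consideration.

\begin{itemize}
\item \textit{\textbf{Node Deletion:} If an isolated node is deleted, every remaining node keeps its centrality.}
\item \textit{\textbf{Edge Deletion:} If an edge $(u,w)$ is deleted, every node outside $S_u(G)$ keeps its centrality.}
\item \textit{\textbf{Edge Multiplication:} If each outgoing edge of a node is replaced by $k\ge1$ copies, every node keeps its centrality.}
\item \textit{\textbf{Edge Swap:} Let $u,w$ be tied and have equal out-degrees. If edges $(u,u'),(w,w')$ are replaced by $(u,w'),(w,u')$, every node keeps its centrality.}
\item \textit{\textbf{Node Redirect:} Let $u,w$ be out-twins. If $u$ is deleted with its outgoing edges, and its weight and remaining incoming edges are passed to $w$, then $w$ gets centrality $F_u(G,b)+F_w(G,b)$ and every other node keeps its centrality.}
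\item \textit{\textbf{Baseline:} An isolated node $v$ has centrality $b(v)$.}
\end{itemize}

The first five are the \emph{invariance axioms}.
We call a measure that satisfies all six a \emph{solution}.

Solutions will be described by two parameters.
A \emph{damping sequence} is a summable sequence $c=(c_t)_{t\ge0}$ of non-negative reals with $c_0=1$.
For a bounded sequence $f$, let $L_c(f)=\sum_t c_t f[t]$.
A \emph{trap function} $\Phi$ assigns a non-negative real to each periodic sequence $q$ with values in $K_{\ge0}$, in such a way that $\Phi(\theta q)=\theta\,\Phi(q)$ for all rational $\theta\ge0$.
The \emph{walk measure} with these parameters is
\begin{equation}\label{eq:walk}
W^{c,\Phi}_v(G,b)=L_c(x_v)+\Phi(\overline x_v)=\sum_{t\ge0}c_t\,(bP^t)_v+\Phi(\overline x_v).
\end{equation}
The second term vanishes outside traps.
In particular, $c_t$ is the centrality of the last node of a path with $t$ edges and weights $1,0,\dots,0$.
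PageRank corresponds to $c_t=a^t$ and $\Phi=0$.

We distinguish two kinds of walk measures on $K$-graphs.
\begin{itemize}
\item $W^{c,\Phi}$ is \emph{algebraic of degree $d\ge1$} if $\Phi=0$, the numbers $c_0,\dots,c_{d-1}$ are linearly independent over $K$, and there are $\kappa_0,\dots,\kappa_{d-1}\in K$ such that
\begin{equation}\label{eq:recurrence}
c_{t+d}=\kappa_0c_t+\dots+\kappa_{d-1}c_{t+d-1}\quad\text{for every }t\ge0.
\end{equation}
\item $W^{c,\Phi}$ is \emph{separating} if, in every $K$-graph, tied nodes have equal profiles.
\end{itemize}

\begin{theorem}\label{theorem:main}
Let $K$ be a subfield of $\R$.
A centrality measure on $K$-graphs satisfies the six axioms if and only if it is a walk measure that is algebraic or separating.
The solutions on $\Z$-graphs are exactly the restrictions of the solutions on $\Q$-graphs.
\end{theorem}

The two kinds extend the distinction between algebraic and transcendental numbers.
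If $a$ has degree $d$ over $K$, then $PR^a$ is algebraic of degree $d$, with the recurrence given by the minimal polynomial of $a$.
If $a$ is transcendental over $K$, then $PR^a$ is separating, because no non-zero function in $K(z)$ vanishes at $a$.

\begin{example}\label{example:mixture}
Let $K=\Q$. The measure~\eqref{eq:first} has $c=(1,\sqrt2,0,0,\dots)$, so it is algebraic of degree $2$.
For a measure that counts walks of all lengths, take $\mu PR^{1/2}+(1-\mu)PR^{1/3}$ with an irrational $\mu\in(0,1)$.
Here $c_1=1/3+\mu/6$ is irrational and $c_{t+2}=\frac56c_{t+1}-\frac16c_t$, so this measure is a solution too.
\end{example}

The next theorem says how much must be known about a solution to conclude that it is PageRank.

\begin{theorem}\label{theorem:degree}
Let $K$ be a subfield of $\R$, and consider solutions on $K$-graphs.
\begin{itemize}
\item[(a)] Every solution with $c_1\in K$ is PageRank.
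\item[(b)] Let $a\in(0,1)$ and $n\ge1$. Then $PR^a$ is the only solution with $c_t=a^t$ for all $t\le n$ if and only if $a$ is algebraic over $K$ of degree at most $n$.
\item[(c)] Every solution is PageRank if and only if $K=\R$.
\end{itemize}
\end{theorem}

On integer weights, then, the decay factor $0.85$ can be certified on a single edge, and $2^{-1/100}$ requires paths with up to $100$ edges.
No finite set of paths suffices for $1/e$.

\section{Proof of the main theorem}\label{section:proof}

Here we show that every solution is an algebraic or separating walk measure.
The converse is proved in Appendix~\ref{section:appendix}.
The difficulty is that Edge Swap needs a tie, and we cannot create one by adding a source with the right weight.
Ties must come from the structure of the graph instead. We proceed as follows.
\begin{itemize}
\item Ties between copies of a node give invariance under covers and reduce integer weights to rational ones (Lemmas~\ref{lemma:basic} and~\ref{lemma:integers}).
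\item Applied to the line graph, this produces the coefficients $c_t$ one at a time and leaves a remainder supported on traps (Lemmas~\ref{lemma:delay} and~\ref{lemma:remainder}).
\item By joining different traps into one, we show that the remainder depends only on the periodic limit (Lemmas~\ref{lemma:profiles} and~\ref{lemma:limits}).
\item A single tie between different profiles forces a recurrence and removes the remainder (Lemmas~\ref{lemma:ideal}--\ref{lemma:algebraic}).
\end{itemize}

By \emph{closing the sinks} we mean adding a node $\omega$ with weight zero and a loop, together with an edge from every sink to $\omega$.
This preserves the profiles of the old nodes and the old traps, and the only new trap is $\{\omega\}$.
The statement on disjoint graphs in the first lemma is the Locality lemma of \citet{Was:Skibski:2020}.
An anonymity lemma also appears in \citet{Kosny:Skibski:2023}.

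\begin{lemma}\label{lemma:basic} (Basic Properties)
Let $F$ satisfy the invariance axioms on $K$-graphs or on $\Z$-graphs.
\begin{itemize}
\item[(a)] $F$ depends only on $P$ and $b$. Centralities are preserved by renaming nodes, adding a disjoint graph and closing the sinks.
\item[(b)] Merging adds up the centralities of the merged nodes and preserves the others.
\item[(c)] Mixing a set of tied nodes preserves all centralities.
\item[(d)] In a $k$-fold cover of $(G,b)$, the node $(v,j)$ has centrality $F_v(G,b)$. Moreover, $F(G,kb)=kF(G,b)$ for every integer $k\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Two multigraphs with the same transition matrix become equal after suitable edge multiplications.
To rename $v$ to a fresh name $v'$, add $v'$ as a source of weight zero that is an out-twin of $v$.
Redirecting $v'$ into $v$ gives the original graph, and redirecting $v$ into $v'$ gives the renamed one.
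Node Redirect assigns the same values in both cases.
A disjoint graph can be removed by Edge Deletion followed by Node Deletion.
Finally, after closing the sinks, the only successor of a former sink is $\omega$.
So Edge Deletion removes the edges from these nodes without affecting the old nodes, and $\omega$ becomes a disjoint graph.

(b) Edge Multiplication turns nodes with equal rows into out-twins, and Node Redirect applies.

(c) Let $U$ be the set, and let $D$ be a common denominator of its old and new rows.
Represent both matrices by multigraphs in which every node of $U$ has out-degree $D$.
The rows have the same sum, so the edges starting in $U$ have the same multiset of ends in both multigraphs.
Hence one is obtained from the other by successively swapping the ends of two such edges.
By Edge Swap, each step preserves all centralities, and therefore the ties needed for the next step.

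(d) The disjoint union of $k$ copies of $(G,b)$ is a cover, and the claim holds for it by~(a).
The sum of the rows of $(u,1),\dots,(u,k)$ is the same in every $k$-fold cover.
Its entries add up to $0$ or $k$, so these rows are all zero or all probability vectors.
Thus every cover is obtained from the disjoint union by mixing the copies of each non-sink in turn, and~(c) applies.
For the last claim, take the cover with $\tilde P_{(u,i),(v,j)}=P_{uv}/k$ and merge the copies of each node. The result is $(G,kb)$.
\end{proof}

On $K$-graphs, part~(d) gives $F(G,\theta b)=\theta F(G,b)$ for every rational $\theta\ge0$.
We call this property \emph{homogeneity}.

\begin{lemma}\label{lemma:integers} (Integer Weights)
Every solution on $\Z$-graphs extends to a unique solution on $\Q$-graphs.
\end{lemma}
\begin{proof}
Set $F(G,b)=F(G,kb)/k$, where $k\ge1$ is any integer for which $kb$ is integral.
By Lemma~\ref{lemma:basic}(d), this is well defined and is the only possible extension.
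Each instance of an axiom becomes an instance on $\Z$-graphs after multiplying all weights by a common denominator.
\end{proof}

Restrictions of solutions are clearly solutions, so this proves the last sentence of Theorem~\ref{theorem:main}.
From now on we work with $K$-graphs.

The \emph{delay} of $(G,b)$ is obtained by adding, for every $v\in V$, a source $v^\circ$ with weight $b(v)$ and a single edge to $v$, and then setting the weights on $V$ to zero.
For a measure $F$, let $F'_v(G,b)$ be the centrality of $v$ in the delay of $(G,b)$.
Let $\gamma_F$ be the centrality of an isolated node of weight one.

\begin{lemma}\label{lemma:delay} (Delay)
If $F$ satisfies the invariance axioms, then so does $F'$. For every graph without sinks,
\[ F(G,b)=\gamma_F\, b+F'(G,b)\,P. \]
\end{lemma}
\begin{proof}
An instance of Edge Deletion, Edge Multiplication or Edge Swap for $F'$ is an instance of the same axiom for $F$ in the delay.
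An isolated node $u$ becomes a separate component $\{u^\circ,u\}$, which gives Node Deletion.
For Node Redirect, we redirect $u$ into $w$ and then $u^\circ$ into $w^\circ$.

Next, as in \citet[Lemma~3]{Was:Skibski:2020}, a source of weight $\alpha$ has centrality $\gamma_F\alpha$.
Indeed, Edge Deletion lets us make it isolated, so its centrality is a function of $\alpha\in K_{\ge0}$ alone.
Merging two isolated nodes shows that this function is additive.
It is non-negative, hence monotone, and comparison with rational arguments shows that it is linear.

We may assume that all out-degrees in $G$ equal $k$.
Let $e(u,1),\dots,e(u,k)$ be the ends of the edges leaving $u$.
Define a graph $\tilde G$ on $V\times\{1,\dots,k\}$ in which $(u,i)$ has weight $b(u)/k$ and one edge to each of the $k$ nodes $(e(u,i),j)$.
Then
\[ \sum_i\tilde P_{(u,i),(v,j)}=\frac{|\{i:e(u,i)=v\}|}{k}=P_{uv}, \]
so $\tilde G$ is a $k$-fold cover of $(G,b/k)$.
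By Lemma~\ref{lemma:basic}(d) applied to $F'$, the measure $F$ assigns $F'_u(G,b)/k$ to the node $(u,i)$ in the delay of $\tilde G$.

In this delay, the sources $(v,1)^\circ,\dots,(v,k)^\circ$ all have centrality $\gamma_Fb(v)/k$.
Mix them so that each has the row that is uniform on $\{v\}\times\{1,\dots,k\}$, and do this for every $v$.
The nodes $(u,i)$ with $e(u,i)=v$ have this row as well.
For every $v$, merge these nodes and the $k$ sources into one node, named $v$.
The resulting graph has weights $b$ and transition matrix $P$. Therefore
\[ F_v(G,b)=\gamma_Fb(v)+\sum_{(u,i):\,e(u,i)=v}\frac{F'_u(G,b)}{k}=\gamma_Fb(v)+\big(F'(G,b)P\big)_v. \qedhere \]
\end{proof}

For the rest of the section, fix a solution $F$ on $K$-graphs.

\begin{lemma}\label{lemma:remainder} (Remainder)
There is a damping sequence $c$ such that, in every graph, the remainder $H_v=F_v-L_c(x_v)$ is non-negative, vanishes outside traps, and satisfies $H_u/\pi_u=H_w/\pi_w$ whenever $u,w$ lie in the same cyclic class.
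\end{lemma}
\begin{proof}
Let $F^{(0)}=F$, $F^{(t+1)}=(F^{(t)})'$ and $c_t=\gamma_{F^{(t)}}\ge0$.
Baseline gives $c_0=1$.
Since we may close the sinks, it suffices to consider graphs without sinks. For these, Lemma~\ref{lemma:delay} yields
\begin{equation}\label{eq:iterated}
F(G,b)=\sum_{t<n}c_t\,bP^t+F^{(n)}(G,b)\,P^n\quad\text{for every }n.
\end{equation}
For a single node with a loop and weight one, this bounds the partial sums of $c$. Hence $c$ is summable.

The matrix $P$ is stochastic, so by~\eqref{eq:iterated} the entries of the non-negative vector $F^{(n)}(G,b)$ add up to at most $\sum_vF_v(G,b)$.
Thus a subsequence of the vectors $F^{(mj)}(G,b)$ converges to some $y\ge0$.
Along it, \eqref{eq:iterated} gives $H=y\Pi$, and the claims follow from (M1) and~(M2).
\end{proof}

We write $L=L_c$. Like $F$ and the profiles, the remainder is homogeneous and adds up under merging.
It is preserved by adding a disjoint graph and by closing the sinks.

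Lemma~\ref{lemma:remainder} compares nodes within one trap.
To compare two traps, we join them, prove a tie in the joined graph, and use that tie to separate them again.

\begin{lemma}\label{lemma:profiles} (Equal Profiles)
Two trap nodes with the same profile, possibly in different graphs, have the same remainder.
\end{lemma}
\begin{proof}
Call the nodes $u$ and $w$. Taking copies, we may assume that they lie in disjoint graphs with union $G$, in traps $C$ and $C'$.
Obtain $G^*$ by replacing the rows of $u$ and $w$ by their average.
This is a mixing, and it changes no profile since $x_u=x_w$.

In $G^*$ the set $C\cup C'$ is a single trap, and $u,w$ lie in one cyclic class.
Let $\pi$ be the stationary distribution of this trap.
The stationary flow from $C$ to $C'$ is $\pi_u/2$, and the flow back is $\pi_w/2$, so $\pi_u=\pi_w$.
By Lemma~\ref{lemma:remainder}, $u$ and $w$ have equal remainders in $G^*$, and hence they are tied in $G^*$.
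By Lemma~\ref{lemma:basic}(c), restoring their old rows preserves all centralities.
So they are tied in $G$, which gives $H_u=H_w$.
\end{proof}

\begin{lemma}\label{lemma:limits} (Equal Limits)
Two trap nodes whose profiles have the same periodic limit have the same remainder.
Consequently, $F=W^{c,\Phi}$ for some trap function $\Phi$.
\end{lemma}
\begin{proof}
We may assume that the two nodes $u,w$ lie in one graph $(G,b)$ without sinks.
Let $q=\overline x_u=\overline x_w$.
For a sequence $f$, let $f^{\ge n}$ be obtained by setting its first $n$ terms to zero.

\emph{Step 1: if $v$ is a trap node of $G$ and $n\ge1$, then every trap node with profile $x_v^{\ge n}$ has remainder $H_v$.}
Let $G_n$ have nodes $V\times\{0,\dots,n\}$, with weights $b$ on layer $0$ and zero elsewhere.
The node $(s,j)$ moves to $(s',\min(j+1,n))$ with probability $P_{ss'}$.
Then $(v,n)$ is a trap node with profile $x_v^{\ge n}$, and no node in a layer below $n$ is in a trap.
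Merging $(s,n-1)$ with $(s,n)$ for every $s$ turns $G_n$ into $G_{n-1}$, and $G_0=G$.
So $H_v$ is the sum of the remainders of $(v,0),\dots,(v,n)$ in $G_n$, which is the remainder of $(v,n)$.
Lemma~\ref{lemma:profiles} completes the step.

\emph{Step 2: for large $n$, the profiles $x_u^{\ge n}$ and $x_w^{\ge n}$ occur in one cyclic class of a trap with uniform stationary distribution.}
Let $N=|V|$.
Replacing $m$ by a large multiple, we may assume that $m\ge2$ and that all entries of $M=P^m-\Pi$ are smaller than $1/N$ in absolute value.
The vectors $r[t]=bP^t(I-\Pi)\in K^V$ tend to zero and satisfy $r[t+m]=r[t]M$.
Define a matrix indexed by $V\times\{1,-1\}$ by
\[ A_{(v,\sigma),(v',\sigma')}=\frac1{2N}+\frac{\sigma\sigma'}2M_{vv'}. \]
It is rational, positive and doubly stochastic. Define vectors $y[t]$ by
\[ y_{(v,\sigma)}[t]=\begin{cases} q[t]+\sigma\, r_v[t] & \text{if } q[t]>0,\\ 0&\text{if } q[t]=0.\end{cases} \]
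In the product $y[t]A$ the terms that are odd in $\sigma$ cancel, which gives $y[t]A=y[t+m]$.
Choose $n\ge1$ such that $y[t]\ge0$ for all $t\ge n$.

Build a trap on $V\times\{1,-1\}\times\Z/m\Z$ with zero weights.
Layer $0$ moves to layer $1$ according to $A$, and for $j\ne0$ the node $(v,\sigma,j)$ moves to $(v,\sigma,j+1)$.
The stationary distribution is uniform, and layer $0$ lies in one cyclic class.
For each $(v,\sigma)$ and each $t$ with $n\le t<n+m$, attach a new path with $t$ edges that ends in $(v,\sigma,0)$.
Its first node has weight $y_{(v,\sigma)}[t]$, and its other nodes have weight zero.
Since $y[t+m]=y[t]A$, the profile of $(v,\sigma,0)$ is $y_{(v,\sigma)}^{\ge n}$.

It remains to check that $y_{(u,1)}=x_u$. The argument for $w$ is the same.
If $q[t]>0$, then $y_{(u,1)}[t]=\overline x_u[t]+r_u[t]=x_u[t]$.
If $q[t]=0$, then $0=(bP^t\Pi)_u\ge x_u[t]\,\Pi_{uu}$, so $x_u[t]=0$ by~(M1).
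This completes Step~2.

By Lemma~\ref{lemma:remainder}, the nodes $(u,1,0)$ and $(w,1,0)$ have equal remainders, so Step~1 gives $H_u=H_w$.

Finally, let $\Phi(q)$ be the remainder of any trap node with periodic limit $q$.
Such a node exists on a directed cycle.
Homogeneity shows that $\Phi$ is a trap function.
Outside traps we have $\overline x_v=0$ and $H_v=0=\Phi(0)$. Hence $F=W^{c,\Phi}$.
\end{proof}

In particular, the centrality of a node depends only on its profile.
So far, all ties that we have used were between equal profiles.
To study the other ties, let
\[ J=\{f\in K[z]: L(f)=0\} \]
be the space of linear relations over $K$ among the coefficients $c_t$.

\begin{lemma}\label{lemma:ideal} (Relations)
The set $J$ is an ideal of $K[z]$.
\end{lemma}
\begin{proof}
It suffices to show that $f\in J$ implies $zf\in J$.
Write $f=f_+-f_-$ with coefficients in $K_{\ge0}$.
Take two disjoint paths whose last nodes $u,w$ have profiles $f_+,f_-$.
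Add edges $(u,u')$ and $(w,w')$ to two new sinks of weight zero.
The nodes $u,w$ are tied, and swapping the two edges changes the profile of $w'$ from $zf_-$ to $zf_+$.
By Edge Swap, $L(zf)=0$.
\end{proof}

\begin{lemma}\label{lemma:ties} (Propagation of Ties)
If $F$ is not separating, then $J\ne\{0\}$.
\end{lemma}
\begin{proof}
Take tied nodes $u,w$ with different profiles, in a graph without sinks.
Replace their rows by the average. By Lemma~\ref{lemma:basic}(c), they remain tied.
Their new profiles $f,g$ are still different.
Otherwise, mixing back would change no profile, and the old profiles would have been equal.

Call a pair of sequences \emph{good} if it is the pair of profiles of two tied nodes with equal rows in a graph without sinks.
We have found a good pair $(f,g)$ with $f\ne g$.
We claim that whenever $(f,g)$ is good, so is $(\theta zf,\theta zg)$ for some rational $\theta>0$.

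Let $u,w$ witness that $(f,g)$ is good.
We may assume that neither of them has an edge to $u$ or $w$.
Indeed, pass to the $2$-fold cover in which every edge changes the second coordinate, and take $(u,1)$ and $(w,1)$.
Choose a node $s$ with $\theta=P_{us}=P_{ws}>0$.
Add nodes $u',w'$ with weight zero and the same row as $s$.
Form $G_1$ by diverting the edges $(u,s)$ to $u'$ and the edges $(w,s)$ to $w'$.
Form $G_2$ in the same way with $u'$ and $w'$ interchanged.

Merging $u',w',s$ turns either graph into the original one.
So in both graphs $u$ and $w$ have profiles $f$ and $g$ and are tied.
The profiles of $u',w'$ are $\theta zf,\theta zg$ in $G_1$, and they are interchanged in $G_2$.
Since $G_2$ arises from $G_1$ by mixing $u$ and $w$, we have $F_{u'}(G_1)=F_{u'}(G_2)=F_{w'}(G_1)$.
Thus $u',w'$ in $G_1$ prove the claim.

Iterating the claim and using homogeneity, we obtain
\[ L\big(z^k(f-g)\big)=\Phi\big(\overline{z^kg}\big)-\Phi\big(\overline{z^kf}\big)\quad\text{for every }k\ge0. \]
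The left side tends to zero, because $f-g$ is bounded and $c$ is summable.
The right side is periodic in $k$.
Hence both vanish for all $k$, and $L(\delta\cdot(f-g))=0$ for every $\delta\in K[z]$.
Taking for $\delta$ a denominator of the rational function $f-g$ gives a non-zero element of $J$.
\end{proof}

\begin{lemma}\label{lemma:algebraic} (Recurrence)
If $J\ne\{0\}$, then $F$ is algebraic.
\end{lemma}
\begin{proof}
Let $p$ be the monic generator of $J$, and let $d$ be its degree. Since $L(1)=1$, we have $d\ge1$.
The equations $L(z^tp)=0$ form a recurrence~\eqref{eq:recurrence}.
The numbers $c_0,\dots,c_{d-1}$ are independent, since $J$ contains no non-zero polynomial of degree below $d$.
It remains to prove that $\Phi=0$.

Fix a sequence $q$ of period $m$ with values in $K_{\ge0}$.
Write $q=y/(1-z^m)$, where $y=\sum_{t<m}q[t]z^t$.
As $K[z]/J$ has finite dimension, there is a non-zero polynomial $g$ with $g(z^m)\in J$. Take one of least degree.
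Suppose that $g=(1-z)h$.
Then $k\mapsto L(z^kh(z^m))$ has period $m$ and tends to zero.
So $h(z^m)\in J$, contrary to the choice of $g$.
We may therefore normalize $g(1)=1$.
Write $g=g_+-g_-$ with coefficients in $K_{\ge0}$.
Adding the same constant to both, we can arrange that $g_-(1)$ is an integer $n$. Then $g_+(1)=n+1$.

Take two paths whose last nodes $u,w$ have profiles $y\,g_+(z^m)$ and $y\,g_-(z^m)$.
The difference lies in $J$, so $u$ and $w$ are tied.
Add an edge from $u$ to a node $v$ of a new cycle of length $m$ with zero weights, and an edge from $w$ to a new sink.
Swapping these two edges changes the profile of $v$ from $zq\,g_+(z^m)$ to $zq\,g_-(z^m)$.
The value of $L$ does not change, because
\[ L\big(zq\,g(z^m)\big)=\sum_tq[t]\,L\big(z^{t+1}g(z^m)\big)=0. \]
The periodic limit changes from $(n+1)\,\overline{zq}$ to $n\,\overline{zq}$.
By Edge Swap and homogeneity, $\Phi(\overline{zq})=0$.
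The sequence $\overline{zq}$ is a cyclic shift of $q$, and $q$ was arbitrary, so $\Phi=0$.
\end{proof}

Lemmas~\ref{lemma:limits}, \ref{lemma:ties} and~\ref{lemma:algebraic}, together with Appendix~\ref{section:appendix}, prove Theorem~\ref{theorem:main}.

\begin{proof}[Proof of Theorem~\ref{theorem:degree}]
(a) We have $z-c_1\in J$. Lemma~\ref{lemma:ideal} gives $c_t=c_1^t$, summability gives $c_1<1$, and Lemma~\ref{lemma:algebraic} gives $\Phi=0$.

(b) Suppose that the minimal polynomial $p$ of $a$ has degree at most $n$, and take a solution with $c_t=a^t$ for $t\le n$.
Then $L(p)=p(a)=0$.
By Lemma~\ref{lemma:ideal}, the sequences $(c_t)$ and $(a^t)$ satisfy the same recurrence with the same initial values, so they are equal.
By Lemma~\ref{lemma:algebraic}, $\Phi=0$.
In the remaining case, $1,a,\dots,a^n$ are independent over $K$.
Then $c=(1,a,\dots,a^n,0,0,\dots)$ defines an algebraic measure of degree $n+1$, which is not PageRank for any decay factor.

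(c) For $K=\R$, apply~(a). Otherwise, choose $a\in(0,1)\setminus K$ and use the last construction with $n=1$.
\end{proof}

\section{Comparison with other centrality measures}\label{section:comparison}

The measures $W^{c,0}$ are the functional rankings of \citet{Baeza-Yates:etal:2006}, scaled to satisfy Baseline.
With real weights, the axioms exclude all of them except PageRank.
With weights in a countable field, such as the rational, real algebraic or computable real numbers, every one with positive coefficients is close to a solution.

\begin{theorem}\label{theorem:dense}
Let $K$ be countable, let $c$ be a damping sequence with all terms positive, and let $\varepsilon>0$.
There is a solution $F$ on $K$-graphs such that $W^{c,0}_v\le F_v\le(1+\varepsilon)W^{c,0}_v$ for every node of every $K$-graph.
\end{theorem}
\begin{proof}
Let $c'_0=1$ and $c'_t=(1+\varepsilon U_t)c_t$ for $t\ge1$, where the $U_t$ are independent and uniform on $[0,1]$.
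The measure $W^{c',0}$ satisfies the two inequalities.
Let $r\ne0$ be a difference of two profiles.
If $r[t]=0$ for all $t\ge1$, then $L_{c'}(r)=r[0]\ne0$.
Otherwise, take $t\ge1$ with $r[t]\ne0$.
Given the other variables, $L_{c'}(r)$ is a non-constant affine function of $U_t$, so it is almost surely non-zero.
There are countably many such $r$. Hence $W^{c',0}$ is almost surely separating, and Theorem~\ref{theorem:main} applies.
\end{proof}

For specific families, whether the axioms hold depends on the arithmetic of the parameters.

\begin{table}[t]
\small
\centering
\begin{tabular}{l|l|l}
Measure & $c_t$ & Satisfies the six axioms\\
\hline
PageRank & $a^t$ & always\\
PageRank cut after $n\ge1$ steps & $a^t$ for $t\le n$, then $0$ & iff $[\Q(a):\Q]>n$\\
Mixture of two PageRanks & $\mu a_1^t+(1-\mu)a_2^t$ & iff $\mu$ is irrational\\
PageRank applied twice & $(t+1)a^t$ & iff $a$ is transcendental\\
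Heat kernel & $\tau^t/t!$ & for all but countably many $\tau$,\\
 & & and for no algebraic $\tau$\\
TotalRank & $2/((t+1)(t+2))$ & no\\
\hline
$PR^{1/e}_v+\sqrt2\,\limsup_t(bP^t)_v$ & $e^{-t}$ & yes
\end{tabular}
\caption{Walk measures on graphs with integer or rational weights. Here $a,\mu\in(0,1)$, $\tau>0$, and $a_1\ne a_2$ are rational numbers in $(0,1)$. The trap function is zero except in the last row.}
\label{table:measures}
\end{table}

\begin{proposition}
The statements in Table~\ref{table:measures} hold on $\Q$-graphs and on $\Z$-graphs.
\end{proposition}
\begin{proof}
All these measures are homogeneous, so by the proof of Lemma~\ref{lemma:integers} it suffices to consider $\Q$-graphs.
The first row was explained after Theorem~\ref{theorem:main}.
The second follows from Theorem~\ref{theorem:degree}(b) and its proof.

A mixture with irrational $\mu$ is algebraic of degree $2$, as in Example~\ref{example:mixture}.
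A mixture with rational $\mu$ has $c_1\in\Q$ and $c_2\ne c_1^2$, and so does TotalRank.
Both are excluded by Theorem~\ref{theorem:degree}(a).

For PageRank applied twice, $L_c(r)$ is the derivative of $zr$ at $a$.
Let $a$ be transcendental, and let $r$ be a difference of profiles with $L_c(r)=0$.
Then the derivative of $zr$ vanishes identically, so $r=0$. Thus the measure is separating.
Now let $a$ have degree $d$. Then $c_0,\dots,c_d$ are dependent.
If the measure were a solution, Lemma~\ref{lemma:ideal} would give $p\in\Q[z]\setminus\{0\}$ of degree at most $d$ with $L_c(p)=L_c(zp)=0$.
These equations give $p(a)=p'(a)=0$, so $p$ has degree at least $2d$, a contradiction.

For the heat kernel and a non-zero difference of profiles $r$, the function $\tau\mapsto\sum_tr[t]\tau^t/t!$ is entire and non-zero.
It has countably many roots, and there are countably many $r$.
For all other $\tau$ the measure is separating.
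If $\tau$ is algebraic, the $c_t$ are dependent, so a solution would satisfy a recurrence by Lemma~\ref{lemma:algebraic}.
This is impossible, since $e^{\tau z}$ is not a rational function.

In the last row, $\Phi(q)=\sqrt2\max_tq[t]$.
The PageRank term lies in $\Q(e)$, the maximum is rational, and $\sqrt2\notin\Q(e)$ because $e$ is transcendental.
So tied nodes have equal $PR^{1/e}$, and hence equal profiles.
\end{proof}

The last row shows that trap functions cannot be omitted from Theorem~\ref{theorem:main}.
This solution equals PageRank on every graph without traps.
It is not even additive in the weights: on a cycle of length two, the extra term is $\sqrt2$ for each of the weight vectors $(1,0)$, $(0,1)$ and $(1,1)$.

\section{Discussion}\label{section:discussion}

\subsection{Restoring the characterization}

Edge Swap says that links from equally central nodes of equal out-degree are equally valuable.
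It is silent when one of the nodes is more central, and a measure can exploit this by avoiding ties.
The following axiom covers that case.

\begin{itemize}
\item \textit{\textbf{Swap Monotonicity:} Let $u,w$ have equal out-degrees and $F_u(G,b)\ge F_w(G,b)$. If edges $(u,u'),(w,w')$ are replaced by $(u,w'),(w,u')$, the centrality of $w'$ does not decrease.}
\end{itemize}

We need a formula for the effect of a swap.
Let $k$ be the common out-degree, let $\mathbf 1_v$ be the unit vector at $v$, and let $P^*$ and $x^*$ refer to the graph after the swap.
Equation~\eqref{eq:profile} gives $(x^*-x)(I-zP^*)=z\,x(P^*-P)$, that is,
\begin{equation}\label{eq:swap}
x^*-x=\frac zk\,(x_u-x_w)\,(\mathbf 1_{w'}-\mathbf 1_{u'})\,(I-zP^*)^{-1}.
\end{equation}

\begin{theorem}\label{theorem:repair}
On $\Z$-graphs, and on $K$-graphs for every subfield $K$ of $\R$, a centrality measure satisfies the six axioms and Swap Monotonicity if and only if it is $PR^a$ for some real $a\in[0,1)$.
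\end{theorem}
\begin{proof}
Let $R=(I-aP^*)^{-1}$. By~\eqref{eq:swap}, a swap changes $PR^a_{w'}$ by
\begin{equation}\label{eq:change}
\frac ak\,(PR^a_u-PR^a_w)\,(R_{w'w'}-R_{u'w'}).
\end{equation}
The entry $R_{sw'}$ is the expected number of visits to $w'$ of a walk that starts at $s$ and continues at each step with probability $a$, stopping at sinks.
It equals $R_{w'w'}$ times the probability of reaching $w'$.
So the last factor is non-negative, and PageRank satisfies Swap Monotonicity.

Conversely, let $F$ satisfy all seven axioms.
The extension in Lemma~\ref{lemma:integers} preserves Swap Monotonicity, so we may work with $K$-graphs and write $F=W^{c,\Phi}$.
Applied to the graph from Lemma~\ref{lemma:ideal}, Swap Monotonicity shows that $L_c(f)\ge0$ implies $L_c(zf)\ge0$ for $f\in K[z]$.
Let $a=c_1$, and take rational numbers $\alpha\le a\le\beta$.
Starting from $f=z-\alpha$ and $f=\beta-z$, we get $\alpha c_t\le c_{t+1}\le\beta c_t$ for all $t$.
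Hence $c_t=a^t$, and $a<1$ by summability.
If $a=0$, then Theorem~\ref{theorem:degree}(a) finishes the proof.

Let $a>0$, and suppose that $\Phi(q)>0$ for some $q$ of period $m$.
Take a cycle of length $m$ with a node $u$ of profile $q$, and let $(u,u')$ be its outgoing edge.
Choose a rational $\rho$ with $PR^a_u<\rho<PR^a_u+\Phi(q)=F_u$.
Add a source $w$ of weight $\rho$ with an edge to a new sink $w'$, and swap $(u,u')$ with $(w,w')$.
The node $w'$ is in no trap before or after the swap, so its centrality changes by~\eqref{eq:change}.
This change equals $a(PR^a_u-\rho)(1-a^m)<0$, although $F_u>F_w$.
The contradiction shows that $\Phi=0$.
\end{proof}

\subsection{Positive weights}

Like the original characterization, our classification uses nodes of weight zero, and we do not claim it for strictly positive weights.
Non-uniqueness does carry over to positive integer weights, because solutions remain solutions on a smaller class.
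Different damping sequences can even be told apart with unit weights, where the last node of a path with $t$ edges has centrality $c_0+\dots+c_t$.

\section{Conclusions}\label{section:conclusions}

We classified the solutions of the six PageRank axioms for non-negative weights in $\Z$ or in any subfield of $\R$.
On all these domains, the axioms force a measure to be a damped sum over walks, apart from a term in traps.
Geometric damping is forced only when all real weights are available, and Swap Monotonicity supplies it on the other domains.

It remains open to classify the solutions for strictly positive integer weights.
The same question can also be asked about the axioms for Edge PageRank, which contain a similar swap condition.

\appendix

\section[Walk measures satisfy the axioms]{Algebraic and separating measures satisfy the axioms (Theorem~\ref{theorem:main})}\label{section:appendix}

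Let $F=W^{c,\Phi}$ and $L=L_c$. Only Edge Swap uses the assumption that $F$ is algebraic or separating.

\subsubsection*{Node Deletion, Edge Deletion, Edge Multiplication and Baseline}

The first three operations preserve the profile of every node that the axiom concerns.
For Edge Deletion, the reason is that no walk ending outside $S_u(G)$ uses an outgoing edge of $u$.
An isolated node has profile $(b(v),0,0,\dots)$, so its centrality is $c_0b(v)+\Phi(0)=b(v)$.

\subsubsection*{Node Redirect}

Redirecting $u$ into $w$ is a merging, so it adds their profiles and preserves the others.
Since $L$ is linear, it suffices to show that $\Phi(\overline x_u+\overline x_w)=\Phi(\overline x_u)+\Phi(\overline x_w)$.
If one of the nodes is in no trap, its periodic limit is zero.
Otherwise, $u$ and $w$ have a common direct successor, so they lie in one cyclic class.
By (M2), $\overline x_u=(\pi_u/\pi_w)\,\overline x_w$.
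The factor is rational, so the equality follows from the definition of a trap function.

\subsubsection*{Edge Swap}

If $F$ is separating, then tied nodes $u,w$ have $x_u=x_w$, and by~\eqref{eq:swap} the swap changes no profile.

Let $F$ be algebraic of degree $d$, and let $p=z^d-\sum_{i<d}\kappa_iz^i$, so that $L(z^tp)=0$ for all $t$.
By the recurrence, $\sum_tc_tz^t$ is a rational function.
It is bounded on the open unit disc, so it has no pole in the closed disc.
Hence $c_t$ decays exponentially.

Let $\mathcal A$ be the ring of functions in $K(z)$ with no complex pole in the open unit disc.
It contains all profiles and all entries of $(I-zP^*)^{-1}$.
The Taylor series of $f\in\mathcal A$ has radius of convergence at least one, so the series $L(f)$ converges absolutely. Moreover,
\begin{equation}\label{eq:multiples}
L(pf)=\sum_tf[t]\,L(z^tp)=0\quad\text{for every }f\in\mathcal A.
\end{equation}
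We claim that the kernel of $L$ on $\mathcal A$ is exactly the ideal $p\mathcal A$.

First, every irreducible factor $g$ of $p$ in $K[z]$ has a root in the open unit disc.
Otherwise $1/g\in\mathcal A$, and~\eqref{eq:multiples} gives $L(p/g)=0$.
This contradicts the independence of $c_0,\dots,c_{d-1}$.

Now write $f\in\mathcal A$ as $h/\delta$ in lowest terms.
The polynomial $\delta$ has no root in the open disc, so it is coprime to $p$.
Choose $\alpha,\beta\in K[z]$ with $\alpha\delta+\beta p=1$. Then $f=\alpha h+p\beta f$.
After dividing $\alpha h$ by $p$, we see that $f$ is congruent modulo $p\mathcal A$ to a polynomial $f_0$ of degree below $d$.
If $L(f)=0$, then $L(f_0)=0$ by~\eqref{eq:multiples}, and independence gives $f_0=0$.
This proves the claim.

If $u$ and $w$ are tied, then $x_u-x_w\in p\mathcal A$.
By~\eqref{eq:swap}, we get $x^*_v-x_v\in p\mathcal A$ for every node $v$.
Hence $L(x^*_v)=L(x_v)$, and Edge Swap holds. \qed

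\end{document}
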